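# Sparse Observation Systems for Sources with Memory: When Gallager's Bound Can Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, non-adaptive observation systems with arbitrary binary tests are analyzed for stationary sources. The sensitivity of a system is the largest number of test results that one source symbol can change. For linear tests, Gallager's bound forces a sensitivity of order $\log(1/\epsilon)$ at gap $\epsilon$ from the entropy. Nonlinear tests were known to avoid this for a dense set of memoryless sources.

We prove that bounded sensitivity suffices for every memoryless source and every mixing Markov or hidden Markov source, with only $O(\log n)$ tests more than the best unconstrained code. For every source with a trivial remote past, sensitivity $o(\log(1/\epsilon))$ suffices. A converse part theorem shows that the last result is optimal: for any prescribed function that is $o(\log(1/\epsilon))$, there is such a source on which every system, linear or not, must exceed that function at arbitrarily small gaps.

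## I. Introduction

Group testing, which originated with Dorfman [1], identifies the states of many objects from tests applied to pools of them. Wadayama [2] studied non-adaptive testing of a Bernoulli($p$) source on $(l,r)$-regular pooling graphs, and extended the model to *sparse observation systems* with general test functions. His direct theorem for OR tests was later retracted [3], and Aldridge [4] showed that OR tests cannot improve on individual testing in this regime.

Two suggestions in [2] nevertheless remain of interest. First, its converse and direct conditions coincide when $(1-p)^r=1/2$, that is, when each test is unbiased. This hints that nonlinear tests can reach the Shannon limit while remaining sparse. Second, the paper closes by proposing that its arguments may extend to stationary ergodic sources.

Linear tests cannot reach the limit in this way. For a Bernoulli source with $p\ne1/2$, Gallager's bound [5], [6] says that a rate within $\epsilon$ of the entropy requires degrees of order $\log(1/\epsilon)$. Bounded degrees are usually insufficient for nonlinear tests as well. There are finitely many test functions of a given size, and all of them are biased unless $p$ lies in a countable set. The Fano argument of [2] then keeps the rate away from the entropy.

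We therefore measure sparsity by *sensitivity*, the largest number of test results that change when one symbol changes. For linear tests this is the maximal left degree. In data storage it is the number of bits rewritten per update.

The closest earlier work is that of Montanari and Mossel [7], who called such encoders smooth. They proved that nonlinear sparse-graph encoders overcome Gallager's bound and attain the entropy for a dense set of i.i.d. sources. Mazumdar and Pal [8] gave lower bounds for tests of bounded size. Vatedka, Chandar and Tchamkerten [9] combined local updating with local decoding, at a cost that depends on the gap. Wen and Gohari [10] obtained necessary conditions for a related notion of stability. To our knowledge, these works leave open the remaining i.i.d. sources and sources with memory. They also leave open whether any source forces the sensitivity of nonlinear encoders to diverge.

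The main purpose of this work is to answer these questions. Let $L^*(\epsilon)$ be the least sensitivity that allows exact recovery at gap $\epsilon$.

- For every memoryless source and every mixing Markov or hidden Markov source, $L^*(\epsilon)$ is bounded. Any code can be replaced by one of bounded sensitivity at the cost of $O(\log n)$ tests (Theorem 2).
- For every *regular* source, meaning one with a trivial remote past, $L^*(\epsilon)=o(\log(1/\epsilon))$ (Theorem 3).
- No smaller order holds for all regular sources (Theorem 1). In particular, some mixing sources cannot be compressed to their entropy with bounded sensitivity.

The direct part adds unbiased nonlinear masks to sparse parity checks. The use of nonlinearity to remove bias follows [7], and the ensemble is related to the compound codes of [11]. The new ingredient is a mask of sensitivity two that is essentially unbiased for any ergodic source.

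The converse hides in the source a component that has very little entropy but that an insensitive system cannot learn. Its proof uses the noise stability argument of O'Donnell, Wu and Zhou [12] and a Gaussian form of Friedgut's junta theorem [13], [14]. Its conclusion is in the spirit of Shields' theorem on redundancy rates [15].

Section II defines the systems and the classes of sources. Section III proves the converse part. Section IV presents the ensemble and the direct part for concentrated sources. Section V extends the direct part to regular and ergodic sources.

## II. Preliminaries

In this section, we fix the problem setting and list the standard facts that will be used. We write $\log$ for the base 2 logarithm, $h$ for the binary entropy function, and $d$ for the Hamming distance.

### A. Problem setting

A *source* is a stationary process $(X_i)_{i\in\mathbb Z}$ on a finite alphabet $\mathcal A$, with entropy rate $\mathcal H>0$. Let $X^n=(X_1,\dots,X_n)$ and $b=\lceil\log|\mathcal A|\rceil$.

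An *observation system* with $m$ tests is a map $F:\mathcal A^n\to\{0,1\}^m$. Its *sensitivity* is
$$\max\{d(F(x),F(x')) : d(x,x')=1\}.$$
Its error probability $P_e(F)$ is the minimum of $\Pr[\Phi(F(X^n))\ne X^n]$ over all estimators $\Phi$.

**Definition 1 (Required sensitivity).** For $\epsilon\ge0$, let $L^*(\epsilon)$ be the least $L$ for which there are systems, one for each $n$, with sensitivity at most $L$, $\limsup m/n\le\mathcal H+\epsilon$ and $P_e\to0$.

### B. Classes of sources

**Definition 2.** A source is *regular* if $\bigcap_{g\ge1}\sigma(X_i:i\le-g)$ is trivial. It is *concentrated* if there is $\kappa$ such that
$$\mathsf E\,e^{s(f(X^n)-\mathsf Ef(X^n))}\le e^{\kappa ns^2/2}\tag{1}$$
for all $n$, all real $s$, and all $f:\mathcal A^n\to\mathbb R$ that are 1-Lipschitz with respect to $d$.

Regular sources, also called K-processes, are mixing. Concentrated sources are ergodic, because (1) makes word frequencies converge in probability to constants.

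Memoryless sources and irreducible aperiodic finite Markov chains satisfy (1); see [16]. The property passes to symbolwise functions of a source, and hence to hidden Markov sources driven by such chains.

For ergodic sources we use the asymptotic equipartition property (AEP): $-\frac1n\log\Pr(X^n)\to\mathcal H$ in probability.

### C. Facts on Gaussian vectors

Let $W,W'$ be independent copies of a nondegenerate centered Gaussian vector, and let
$$T_\beta f(w)=\mathsf Ef(w\cos\beta+W'\sin\beta).$$
Norms are taken under the law of $W$, and $\preceq$ is the positive semidefinite order. The first three facts below can be found in [17, Ch. 11], after a linear change of variables. The fourth is the Kolmogorov–Szegő theorem [18].

- **(G1)** If $\operatorname{Cov}W\preceq\Lambda I$, then $\operatorname{Var}f(W)\le\Lambda\sum_i\|\partial_if\|_2^2$.
- **(G2)** $\|T_\beta f\|_2\le\|f\|_q$ for $q=1+\cos^2\beta$.
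- **(G3)** $\|T_\beta f\|_2^2=\sum_{j\ge0}w_j\cos^{2j}\beta$, where $w_j\ge0$ and $\sum_jw_j=\|f\|_2^2$.
- **(G4)** Suppose that a stationary Gaussian sequence has covariance $\frac1\pi\int_0^\pi S(\omega)\cos(j\omega)\,d\omega$ at lag $j$, with an integrable spectral density $S\ge1$. Then its remote past is trivial, and its $n\times n$ covariance matrices satisfy $\frac1n\log\det\Sigma_n\to\frac1\pi\int_0^\pi\log S$.

## III. Converse Part Analysis

In this section, we construct sources that require large sensitivity. Symbols and test results are written as $\pm1$.

The idea is to find side information that carries almost no information about $X^n$, but under which the tests are noticeably biased. Fano's inequality then turns this bias into a loss of rate.

### A. Bias of insensitive tests

The first lemma is a Gaussian junta theorem, proved by Friedgut's method.

**Lemma 1.** For $\eta>0$ and $B,\Lambda\ge1$ there is an integer $j_0\ge1$ with the following property. Let $W$ be a nondegenerate centered Gaussian vector in $\mathbb R^n$ with $\operatorname{Cov}W\preceq\Lambda I$. Let $\varphi:\mathbb R^n\to[-1,1]$ be smooth, with $|\partial_i\varphi|\le B$ for all $i$ and $\sum_i\|\partial_i\varphi\|_1\le B$. Then there are $J\subset[1,n]$ with $|J|\le j_0$ and $\psi:\mathbb R^J\to[-1,1]$ such that $\|\varphi(W)-\psi(W_J)\|_2\le\eta$.

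(Proof) Let $W_\beta=W\cos\beta+W'\sin\beta$. The derivative of $W_\beta$ in $\beta$ is independent of $W_\beta$, and both have the law of $W$. Hence $\mathsf E|\varphi(W_\beta)-\varphi(W)|\le\beta B\sqrt\Lambda$, and so
$$\|T_\beta\varphi-\varphi\|_2^2\le2\beta B\sqrt\Lambda.$$
Fix $\beta\in(0,1)$ so that this is at most $\eta^2/4$, and put $q=1+\cos^2\beta<2$.

For $\gamma>0$, let $J=\{i:\|\partial_i\varphi\|_1>\gamma\}$, so that $|J|\le B/\gamma$. Let $\psi=\mathsf E[T_\beta\varphi(W)\mid W_J]$. Given $W_J$, the other coordinates are Gaussian with covariance at most $\Lambda I$. Also $\partial_iT_\beta\varphi=\cos\beta\;T_\beta\partial_i\varphi$. Thus (G1) and (G2) give
$$\|T_\beta\varphi-\psi\|_2^2\le\Lambda\sum_{i\notin J}\|\partial_i\varphi\|_q^2\le\Lambda B\sum_{i\notin J}\|\partial_i\varphi\|_1^{2/q}\le\Lambda B^2\gamma^{2/q-1}.$$
Choose $\gamma$ so that the right side is at most $\eta^2/4$. ∎

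The next lemma is the core of the converse. It is essential that the constant $\nu$ does not depend on $\Lambda'$.

**Lemma 2.** For $a\in(0,1]$ and $\Lambda\ge1$ there is $\nu=\nu(a,\Lambda)\ge1$ such that, for all $K,\Lambda'\ge1$, some $\tau\in(0,a^2]$ has the following property.

Let $G,V,Z$ be independent centered Gaussian vectors in $\mathbb R^n$ with
$$\operatorname{Cov}G=I,\qquad\operatorname{Cov}V\preceq\Lambda I,\qquad\operatorname{Cov}Z\preceq\Lambda'I.$$
Assume that every entry of $\operatorname{Cov}Z-a^2I$ has absolute value at most $\tau$. Let $s\in\mathbb R^n$ and $X=\operatorname{sign}(G+V+Z+s)$. If $F:\{\pm1\}^n\to\{\pm1\}^m$ has sensitivity at most $L$ and $Ln\le Km$, then
$$\sum_{j=1}^m\big\|\mathsf E[F_j(X)\mid Z]\big\|_2^2\ge me^{-\nu K}.\tag{2}$$

(Proof) Define
$$\Lambda_1=\Lambda+3,\qquad\rho_0=\frac{a^2}{2\Lambda_1},\qquad\rho_1=1-\frac1{2\Lambda_1},\qquad\nu_0=\frac{\ln\rho_0}{\ln\rho_1}\ge1.$$
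Put $\nu=22\nu_0$ and $\eta=e^{-10\nu_0K}$.

Let $W=G+V+Z$. Write $G=G_0+G_1$ with $G_0,G_1$ independent $N(0,I/2)$ vectors, and let $\widetilde W=W-G_0$. Let $K_j$ be the expected number of coordinates of $X$ whose flip changes $F_j$. Then $\sum_jK_j\le Ln\le Km$.

*Step 1: the tests are biased given $\widetilde W$.* We show that
$$\big\|\mathsf E[F_j\mid\widetilde W]\big\|_2^2\ge e^{-4K_j}.\tag{3}$$

Condition on $U=V+Z+s$. The $X_i$ are then independent, with variances $v_i\le\min(1,2e^{-U_i^2/2})$. Let $c_S$, $S\subset[1,n]$, be the coefficients of $F_j$ in the orthonormal basis of products of the standardized $X_i$. Then
$$\sum_Sc_S^2=1,\qquad\sum_{S\ni i}c_S^2=v_ip_i,$$
where $p_i$ is the conditional probability that flipping $X_i$ changes $F_j$.

Let $\lambda_i=\operatorname{Var}(\mathsf E[X_i\mid G_1])/v_i$, still conditionally on $U$. The covariance of $X_i$ and $G_{1,i}$ is $e^{-U_i^2/2}/\sqrt{2\pi}$, and $G_{1,i}$ has variance $1/2$. Hence $\lambda_i\ge e^{-U_i^2}/\pi$, and
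$$v_i\ln(1/\lambda_i)\le2e^{-U_i^2/2}(U_i^2+\ln\pi)\le4.$$
The conditional expectations of the basis functions given $G_1$ are orthogonal. By Jensen's inequality, the conditional second moment of $\mathsf E[F_j\mid U,G_1]$ is therefore
$$\sum_Sc_S^2\prod_{i\in S}\lambda_i\ge\exp\Big(-\sum_iv_ip_i\ln(1/\lambda_i)\Big)\ge\exp\Big(-4\sum_ip_i\Big).$$
We have $\mathsf E[F_j\mid U,G_1]=\mathsf E[F_j\mid\widetilde W]$ and $\mathsf E\sum_ip_i=K_j$. Averaging over $U$ with Jensen's inequality proves (3).

*Step 2: many tests depend essentially on few coordinates.* Let $\sigma=\eta^2/(32K)$, and let $G'$ be an independent standard Gaussian vector. Define
$$\varphi_j(w)=\mathsf EF_j(\operatorname{sign}(w+s+\sigma G')).$$
The density of $W_i$ is at most $1/\sqrt{2\pi}$, so adding $\sigma G'_i$ changes the $i$th sign with probability at most $\sigma/\pi$. The sensitivity bound gives
$$\sum_j\mathsf E|F_j(X)-\varphi_j(W)|\le2Ln\sigma/\pi\le Km\sigma.$$

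The derivative $\partial_i\varphi_j(w)$ is the $N(0,\sigma^2)$ density at $w_i+s_i$, multiplied by the expected change of $F_j$ when its $i$th argument goes from $-1$ to $1$. Hence $|\partial_i\varphi_j|\le1/\sigma$ and $\sum_j|\partial_i\varphi_j|\le L/\sigma$.

By Markov's inequality, at least $m/4$ indices $j$ satisfy all of
$$K_j\le4K,\qquad\mathsf E|F_j(X)-\varphi_j(W)|\le4K\sigma,\qquad\sum_i\|\partial_i\varphi_j\|_1\le4K/\sigma.$$
Fix such an index. Then $\|F_j(X)-\varphi_j(W)\|_2^2\le8K\sigma=\eta^2/4$. Apply Lemma 1 with error $\eta/2$, with $B=4K/\sigma$, and with covariance bound $1+\Lambda+\Lambda'$. This gives $\psi$ with $|\psi|\le1$ and
$$\|F_j(X)-\psi(W_J)\|_2\le\eta,\qquad|J|\le j_0,\tag{4}$$
where $j_0$ depends only on $a,\Lambda,K,\Lambda'$.

We now choose $\tau=a^2/(2j_0)$. Then $\frac{a^2}2I\preceq\operatorname{Cov}Z_J\preceq2I$, and $\Sigma=\operatorname{Cov}W_J$ satisfies $I\preceq\Sigma\preceq\Lambda_1I$.

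*Step 3: transfer of the bias from $\widetilde W$ to $Z$.* For $0\preceq C\preceq\Sigma$, let
$$Q(C)=\big\|\mathsf E[\psi(A+A')\mid A]\big\|_2^2,$$
where $A\sim N(0,C)$ and $A'\sim N(0,\Sigma-C)$ are independent. By the conditional Jensen inequality, $Q$ is nondecreasing in the order $\preceq$.

By (G3), $Q(\rho\Sigma)=\sum_iw_i\rho^i$ with $w_i\ge0$ and $\sum_iw_i\le1$. Jensen's inequality thus gives $Q(\rho_0\Sigma)\ge Q(\rho_1\Sigma)^{\nu_0}$. Our choice of constants ensures that $\rho_0\Sigma\preceq\operatorname{Cov}Z_J$ and $\Sigma-I/2\preceq\rho_1\Sigma$. Consequently
$$\|\mathsf E[\psi\mid Z]\|_2^2=Q(\operatorname{Cov}Z_J)\ge Q(\Sigma-I/2)^{\nu_0}=\|\mathsf E[\psi\mid\widetilde W]\|_2^{2\nu_0}.$$

From (3) and (4), $\|\mathsf E[\psi\mid\widetilde W]\|_2\ge e^{-8K}-\eta\ge e^{-9K}$. Using (4) again,
$$\|\mathsf E[F_j\mid Z]\|_2\ge e^{-9\nu_0K}-\eta\ge e^{-10\nu_0K}.$$
Summing the squares over the $m/4$ selected indices proves (2). ∎

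### B. Lower bound for regular sources

We next need a process whose symbols look independent in small sets, although its spectrum has small support.

**Lemma 3.** Let $a\in(0,1]$, $\delta\in(0,1)$ and $\tau\in(0,a^2]$. There is a set $E\subset[0,\pi]$ of measure at most $2\pi\delta$ such that the spectral density $(a^2/\delta)\mathbf 1_E$ has covariances $R(j)$ satisfying $|R(j)-a^2\mathbf 1_{j=0}|\le\tau$ for all $j$.

(Proof) Divide $[0,\pi]$ into $M$ equal intervals, and put each in $E$ independently with probability $\delta$. Then $R(j)$ has mean $a^2\mathbf 1_{j=0}$, and it is a sum of $M$ independent terms bounded by $a^2/(\delta M)$.

For large $M$, Hoeffding's inequality and a union bound give the claim for all $|j|\le M^2$ with positive probability. For $|j|>M^2$, integration over each interval gives $|R(j)|\le2a^2M/(\pi\delta|j|)\le\tau$. The bound on the measure of $E$ follows from $R(0)\le2a^2$. ∎

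**Theorem 1 (Lower bound on sensitivity).** Let $\xi$ be a positive function with $\xi(\epsilon)=o(\log(1/\epsilon))$ as $\epsilon\to0$. There are a regular binary source and a sequence $\epsilon_k\to0$ such that $L^*(\epsilon_k)>\xi(\epsilon_k)$ for all large $k$.

(Proof) We define independent stationary centered Gaussian sequences $Z^{(1)},Z^{(2)},\dots$ in turn. At stage $k$, make the following choices in order.

1. Put $a_k^2=2^{-k}$, $\Lambda_k=1+\sum_{i<k}a_i^2/\delta_i$ and $\nu_k=\nu(a_k,\Lambda_k)$.
2. Choose $K_k\ge k$ so large that $\epsilon_k=e^{-2\nu_kK_k}$ satisfies $\xi(\epsilon_k)\le K_k/k$. The assumption on $\xi$ makes this possible.
3. Choose $\delta_k\in(0,a_k^2)$ with $\delta_k\log(1+1/\delta_k)\le2^{-k}\min_{i\le k}\epsilon_i$.
4. Take $\tau_k$ from Lemma 2 with parameters $a_k,\Lambda_k,K_k$ and $\Lambda'=a_k^2/\delta_k$.
5. Give $Z^{(k)}$ the spectral density $S_k$ provided by Lemma 3 for $a_k,\delta_k,\tau_k$.

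Let $G$ be an independent i.i.d. standard Gaussian sequence, and define
$$X_i=\operatorname{sign}\Big(G_i+\sum_{k\ge1}Z_i^{(k)}\Big).$$
The series converges because $\operatorname{Var}Z_i^{(k)}\le2^{1-k}$. The source is regular by (G4). Given all the $Z^{(k)}$, the symbols are independent and nondegenerate, so $\mathcal H>0$.

Fix $k\ge2/\mathcal H$. Suppose that there are systems with sensitivity $L\le K_k/k$, $P_e\to0$ and $\limsup m/n\le\mathcal H+\epsilon_k$. Let $Y=F(X^n)$. Fano's inequality gives
$$H(Y)\ge n\mathcal H-o(n).\tag{5}$$
In particular, $m\ge n\mathcal H/2$ and $Ln\le K_km$ for large $n$.

Let $\Theta$ consist of the first $n$ coordinates of $Z^{(k)}$ and of $\sum_{i>k}Z^{(i)}$. Condition on the second component, and apply Lemma 2 with that component as $s$, with $Z=Z^{(k)}$, and with $V=\sum_{i<k}Z^{(i)}$. We obtain
$$\sum_j\|\mathsf E[Y_j\mid\Theta]\|_2^2\ge m\sqrt{\epsilon_k}.$$
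Since $h((1+x)/2)\le1-x^2/2$, it follows that
$$H(Y\mid\Theta)\le\sum_jH(Y_j\mid\Theta)\le m\big(1-\sqrt{\epsilon_k}/2\big).\tag{6}$$

On the other hand, $Y$ depends on $\Theta$ only through the first $n$ coordinates of $G+\sum_{i\ge k}Z^{(i)}$. The data processing inequality, the Gaussian mutual information formula and (G4) give
$$\limsup_{n\to\infty}\frac{I(Y;\Theta)}n\le\frac1{2\pi}\int_0^\pi\log\Big(1+\sum_{i\ge k}S_i\Big)\le\sum_{i\ge k}\delta_i\log(1+1/\delta_i)\le\epsilon_k.\tag{7}$$

Combining (5), (6) and (7) yields
$$\mathcal H\le\epsilon_k+(\mathcal H+\epsilon_k)\big(1-\sqrt{\epsilon_k}/2\big),$$
and hence $\mathcal H\le4\sqrt{\epsilon_k}$. This is false for large $k$. Therefore $L^*(\epsilon_k)>K_k/k\ge\xi(\epsilon_k)$. ∎

If $\xi$ is chosen to diverge, the resulting source admits no compression to its entropy with bounded sensitivity.

## IV. Direct Part Analysis

In this section, we construct systems with bounded sensitivity. Each test is the sum modulo 2 of a sparse parity check and a few mask bits. The parity checks separate nearby sequences, and the masks remove the bias responsible for Gallager's bound.

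### A. Unbiased masks

The bias of a mask bit will be corrected by rarer and rarer events. Events assigned to different bits can share the same source symbols without increasing the sensitivity, provided that they are mutually exclusive.

**Lemma 4.** For every ergodic source there are $c_0>0$ and $n_0\ge2/c_0$ with the following property. For each $n\ge n_0$ there is a map $v:\mathcal A^n\to\{0,1\}^{\lfloor c_0n\rfloor}$ of sensitivity at most 2 such that
$$|\mathsf E(-1)^{v_j(X^n)}|\le1/n\quad\text{for all }j.$$

(Proof) Let $\mu(w)$ be the probability of the word $w$. Call a word of length $\ell$ *light* if $\mu(w)\le2^{-\ell\mathcal H/2}$. By the AEP, the other words have total probability at most $1/8$ once $\ell\ge\ell_0$. Put $\ell_s=\ell_0+\lceil2(s+1)/\mathcal H\rceil$. A light word of length $\ell_s$ has probability at most $2^{-s-1}$.

Start with $v_j=0$ for all $j$, and run stages $s=1,\dots,\lceil\log n\rceil$. We maintain the property that, before stage $s$, the deficit $\Delta_j=\frac12-\Pr[v_j=1]$ lies in $[0,2^{-s}]$.

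At stage $s$, split the indices into groups of size at most $\max(1,2^{s-6})$. Give each group a fresh window of $\ell_s$ consecutive source positions. For $j$ in the group, let
$$\mu_j(w)=\Pr[v_j=0\text{ and the window reads }w].$$
Then $\mu_j\le\mu$, and $\mu_j$ has total mass at least $1/2$. Call $w$ *eligible* for $j$ if it is light and $\mu_j(w)\ge\mu(w)/8$. The eligible words have $\mu_j$-mass at least $1/4$.

We assign pairwise disjoint sets of words $E_j$ to the members of the group, one member at a time. For member $j$, add unused eligible words until $\mu_j(E_j)\ge\Delta_j-2^{-s-1}$. Lightness ensures that $\mu_j(E_j)\le\Delta_j$, and so $\mu(E_j)\le2^{3-s}$.

Enough words are always available, since the required mass is at most $2^{-s-1}$. If $s\le6$, the group has one member and mass $1/4$ is available. If $s>6$, the earlier members have used $\mu$-mass at most $1/8$, so mass $1/8$ remains.

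Now replace $v_j$ by the OR of $v_j$ and the indicator that the window lies in $E_j$. The new deficit lies in $[0,2^{-s-1}]$. After the last stage it is at most $1/(2n)$.

The total length of the windows is at most
$$\sum_{s\le\lceil\log n\rceil}(64c_0n2^{-s}+1)\,\ell_s,$$
which is at most $n$ for small $c_0$ and large $n$. Thus the windows can be chosen disjoint. Changing one symbol changes at most one window, and hence at most two indicators. The sensitivity is therefore at most 2. ∎

### B. Masked pooling graph ensemble

Assume throughout that
$$n\mathcal H/2\le m\le2bn.\tag{8}$$
Label each symbol by $b$ bits. Let $\bar x\in\{0,1\}^N$, where $N=bn$, be the binary form of $x$.

**Definition 3 (Masked ensemble).** Let $r$ be odd, let $t\ge0$ be even, and let $u:\mathcal A^n\to\{0,1\}^m$ be given. Copy each bit of $\bar x$ exactly $l=\lfloor mr/N\rfloor$ times, and pad with zeros to length $mr$. Permute the result uniformly at random, and take the parities of consecutive groups of $r$ bits. Call this vector $P\bar x$. With independent uniform permutations $\pi_1,\dots,\pi_t$ of the $m$ coordinates, define
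$$F(x)=P\bar x\oplus\pi_1u(x)\oplus\dots\oplus\pi_tu(x).$$

If $u$ has sensitivity $L_u$, then every member of the ensemble has sensitivity at most $tL_u+2br$. We write
$$\theta(x,x')=\frac1m\sum_{j=1}^m(-1)^{u_j(x)+u_j(x')}.$$

**Lemma 5.** There are $\omega\in(0,1/2]$ and $r_0$, depending only on $\mathcal H$ and $b$, with the following property. Fix an odd $r\ge r_0$ and an even $t\ge0$, and put $\lambda=(1-\omega)^r$. For all large $n$, all $m$ satisfying (8), all $u$, and all $T\subset\mathcal A^n$, some member of the ensemble satisfies
$$P_e(F)\le\Pr[X^n\notin T]+\frac3n+(2mr)^{t+1}2^{-m}\max_x\sum_{x'\in T}e^{\lambda m\theta(x,x')^t}.\tag{9}$$

(Proof) Use the estimator that outputs the element of $T$ consistent with the test results, when it is unique. It suffices to bound, for each $x$, the ensemble probability that $F(x')=F(x)$ for some $x'\in T\setminus\{x\}$.

Let $\alpha=\mathcal H/(2b)$, so that $m\ge\alpha N$ and $l\ge\alpha r-1$. Choose $r_0$ so that $l\ge4$ and $e^{7-l}r^2\le1$ whenever $r\ge r_0$.

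For a given $x'$, let $w=d(\bar x,\bar x')$. The fraction of the $mr$ sockets on which the two inputs differ is $q=wl/(mr)$, and
$$w/(2N)\le q\le w/N.$$
We distinguish three ranges of $w$.

*Small distances, $w\le N/(e^3r)$.* Condition on the $\pi_i$. A collision requires $P(\bar x\oplus\bar x')$ to equal a prescribed vector. The generating functions for even and odd subsets of one test are $\frac12((1+z)^r\pm(1-z)^r)$. For $0<z\le1$, both are at most $\cosh(rz)\le e^{r^2z^2/2}$. Taking $z^2=q/r$, the collision probability is at most
$$\frac{e^{mr^2z^2/2}}{z^{wl}\binom{mr}{wl}}\le(erq)^{wl/2}\le(erw/N)^{wl/2}.$$
There are at most $(eN/w)^w$ sequences at distance $w$. Since $erw/N\le e^{-2}$, their total contribution is at most
$$\big(e^{7-l}r^2w/N\big)^w\le(w/N)^w.$$
The sum over this range is at most $\frac1N\sum_{w\ge1}we^{-3(w-1)}\le2/N$.

For the other two ranges, note that a uniform vector of length $M$ and weight $j$ is an i.i.d. Bernoulli($j/M$) vector conditioned on an event of probability at least $1/(M+1)$. Applying this to each of the $t+1$ permutations gives
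$$\Pr[F(x)=F(x')]\le(2mr)^{t+1}\left(\frac{1+\theta(x,x')^t(1-2q)^r}2\right)^m.\tag{10}$$

*Intermediate distances, $N/(e^3r)<w\le\omega N$.* Here $0\le(1-2q)^r\le\exp(-e^{-3})$. Thus (10) is at most $(2mr)^{t+1}2^{-c_1m}$ for an absolute constant $c_1>0$. Choose $\omega$ with $h(\omega)\le c_1\alpha/2$. There are at most $2^{Nh(\omega)}$ sequences in this range, so they contribute at most $1/N$ for large $n$.

*Large distances, $w>\omega N$.* Since $r$ is odd, $(1-2q)^r\le\lambda$. Since $t$ is even, (10) is at most $(2mr)^{t+1}2^{-m}e^{\lambda m\theta(x,x')^t}$.

Adding the three contributions and averaging over $x$ proves (9). ∎

### C. Analysis of the error probability for concentrated sources

From now on, let $D=\lceil8b/c_0\rceil$, with $c_0$ from Lemma 4.

**Theorem 2 (Achievability with bounded sensitivity).** For every concentrated source there is a constant $L$ such that the following holds for all large $n$. Given any system $F_0$ with $m_0\ge n\mathcal H/2$ tests, there is a system $F$ with sensitivity at most $L$, with at most $m_0+\lceil6\log n\rceil$ tests, and with
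$$P_e(F)\le P_e(F_0)+5/n.$$
In particular, $L^*(\epsilon)\le L$ for every $\epsilon\ge0$.

(Proof) If $m_0\ge bn$, take $F(x)=\bar x$. Otherwise let $m=m_0+\lceil6\log n\rceil$, which satisfies (8), and let
$$T=\{x:\Pr(x)\ge2^{-m_0}/n\}.$$
At most $2^{m_0}$ sequences are recovered correctly from $F_0$, and those outside $T$ have total probability at most $1/n$. Hence $\Pr[X^n\notin T]\le P_e(F_0)+1/n$.

Form $u$ by repeating the coordinates of the map in Lemma 4 cyclically up to length $m$. Each is used at most $D$ times, so $u$ has sensitivity at most $2D$.

Fix $x$. The function $\theta(x,\cdot)$ is $(4D/m)$-Lipschitz, and its mean under the source has absolute value at most $1/n$. By (1) and (8), the centered variable $\zeta=\theta(x,X^n)-\mathsf E\theta(x,X^n)$ satisfies
$$\mathsf Ee^{s\zeta}\le e^{Cs^2/(2m)},\qquad C=32\kappa D^2/\mathcal H.$$
Choose an odd $r\ge r_0$ with $\lambda\le1/(8C)$. This choice depends only on the source. With an independent standard Gaussian $G$,
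$$\mathsf Ee^{2\lambda m\zeta^2}=\mathsf Ee^{2\sqrt{\lambda m}\,G\zeta}\le\mathsf Ee^{2\lambda CG^2}\le\sqrt2.$$
Since $\theta^2\le2\zeta^2+2/n^2$, we obtain $\mathsf Ee^{\lambda m\theta(x,X^n)^2}\le2$ for large $n$. The definition of $T$ then gives
$$\sum_{x'\in T}e^{\lambda m\theta(x,x')^2}\le2n\,2^{m_0}.$$

Apply Lemma 5 with $t=2$. The last term of (9) is $O(n^{-2})$, which proves the error bound. The sensitivity is at most $L=4D+2br$.

For the final assertion, use the AEP to choose $F_0$ with $m_0/n\to\mathcal H$ and $P_e(F_0)\to0$. ∎

Because the overhead is logarithmic, bounded sensitivity also costs nothing at the scale $\sqrt n$ of second-order source coding. Each test in this construction reads only $O(\log^2n)$ source symbols.

## V. Generalization to Regular and Ergodic Sources

Theorem 1 shows that Theorem 2 cannot hold for all regular sources. In this section, we prove the upper bound that matches Theorem 1. The following lemma replaces the concentration inequality (1).

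**Lemma 6.** Assume a regular source, and let $a\in(0,1)$. There are $\delta>0$ and sets $T_n\subset\mathcal A^n$ with $\Pr[X^n\in T_n]\to1$ and $|T_n|\le2^{n(\mathcal H+o(1))}$ for which the following holds. For all large $n$ and all $m$ satisfying (8), there is $u:\mathcal A^n\to\{0,1\}^m$ of sensitivity at most $2D$ such that, for every $x$,
$$\#\{x'\in T_n:|\theta(x,x')|>a\}\le2^{n(\mathcal H-\delta)}.\tag{11}$$

(Proof) Fix $K\ge\max(n_0,4/a)$, and take the map $v$ of Lemma 4 for length $K$. Cut a sequence into $M=\lfloor n/K\rfloor$ blocks of length $K$, and apply $v$ to each block. This gives at least $c_0n/4$ bits. Repeat them cyclically to form $u$. Each bit is used at most $D$ times, so the sensitivity is at most $2D$.

For fixed $x$, grouping the terms of $\theta$ by block gives
$$\theta(x,x')=\frac1M\sum_{i=1}^M\psi_i(x'_{(i)}),$$
where $x'_{(i)}$ is the $i$th block of $x'$. The functions $\psi_i$ satisfy
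$$|\psi_i|\le\Gamma:=2Dc_0/\mathcal H,\qquad\Big|\frac1M\sum_i\mathsf E\psi_i(X^K)\Big|\le\frac1K\le\frac a4.\tag{12}$$

Let $(B_i)$ be the process of $K$-blocks of the source. It is regular, with entropy rate $K\mathcal H$. Put $\gamma=(a/(6\Gamma))^2$. By regularity and reverse martingale convergence, there is $g$ with
$$I\big(B_0;(B_i)_{i\le-g}\big)\le\gamma.$$
Next choose $g'$ with
$$H\big(B_{-g+1},\dots,B_0\mid B_{-g-g'+1},\dots,B_{-g}\big)\le gK\mathcal H+\gamma.$$
Put $\delta=\gamma/(gK)$.

Let $T_n$ consist of the sequences that are typical in the sense of the AEP and whose empirical distribution of $g+g'$ consecutive blocks is close to the true one. Both tolerances tend to zero slowly enough that $\Pr[X^n\in T_n]\to1$.

Suppose that (11) fails. Then there is $E\subset T_n$ with $|E|\ge2^{n(\mathcal H-\delta)-1}$ on which either $\theta(x,\cdot)>a$ throughout or $\theta(x,\cdot)<-a$ throughout.

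Let $X'$ be uniform on $E$, and let $J$ be an independent uniform index in $[g+g',M]$. Denote by $\Xi$ the block $X'_{(J)}$, by $\Xi^+$ the $g$ blocks ending at $J$, and by $\Xi^-$ the $g'$ blocks preceding $\Xi^+$. By the definition of $T_n$, the law of $(\Xi^-,\Xi^+)$ is within $o(1)$ of the corresponding law of the source. Hence
$$\begin{aligned}
I(\Xi;J)&\le I(\Xi;\Xi^-)+H(\Xi^+\mid\Xi^-)-H(\Xi^+\mid\Xi^-,J)\\
&\le2\gamma+gK\mathcal H-H(\Xi^+\mid\Xi^-,J)+o(1).
\end{aligned}$$

To bound the last entropy, let $h_i=H(X'_{(i)}\mid X'_{(1)},\dots,X'_{(i-1)})$. Then $0\le h_i\le bK$ and $\sum_ih_i\ge\log|E|-bK$. Conditioning on the whole past can only reduce entropy, so
$$H(\Xi^+\mid\Xi^-,J)\ge\mathsf E\sum_{i=J-g+1}^{J}h_i\ge gK(\mathcal H-\delta)-o(1).$$
Thus $I(\Xi;J)\le3\gamma+o(1)\le4\gamma$ for large $n$.

The law of $\Xi$ is within $o(1)$ of that of $X^K$. Pinsker's inequality and (12) now give
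$$|\mathsf E\theta(x,X')|\le|\mathsf E\psi_J(\Xi)|+o(1)\le\frac a4+3\Gamma\sqrt\gamma+o(1)=\frac{3a}4+o(1).$$
All error terms are uniform in $x$, $m$ and $E$. For large $n$ this contradicts the choice of $E$. ∎

The first part of the next theorem is essentially the classical universality of sparse parity checks [19]. It is included for comparison.

**Theorem 3 (Achievability: ergodic and regular sources).** As $\epsilon\to0$:

1. every ergodic source satisfies $L^*(\epsilon)=O(\log(1/\epsilon))$;
2. every regular source satisfies $L^*(\epsilon)=o(\log(1/\epsilon))$.

(Proof) Let $0<\epsilon\le1$ and $m=\lfloor n(\mathcal H+\epsilon)\rfloor$. By (8), $e^{ym}\le2^{3byn}$ for every $y\ge0$.

For the first claim, apply Lemma 5 with $t=0$ and a typical set of size $2^{n(\mathcal H+o(1))}$. Choose $r=O(\log(1/\epsilon))$ so that $3b\lambda\le\epsilon/2$. Then the right side of (9) tends to zero, and the sensitivity is at most $2br$.

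For the second claim, fix $a\in(0,1)$, and take $\delta$, $T_n$ and $u$ from Lemma 6. Choose an odd $r\ge r_0$ with $3b\lambda\le\delta$. This $r$ does not depend on $\epsilon$. Let $t$ be the least even integer with $3ba^t\le\epsilon/2$. Splitting the sum according to whether $|\theta|\le a$ gives
$$\sum_{x'\in T_n}e^{\lambda m\theta(x,x')^t}\le2^{n(\mathcal H+o(1))}e^{ma^t}+2^{n(\mathcal H-\delta)}e^{\lambda m}\le2^{n(\mathcal H+\epsilon/2+o(1))}.$$
The right side of (9) again tends to zero. Therefore $L^*(\epsilon)\le2Dt+2br$, and
$$\limsup_{\epsilon\to0}\frac{L^*(\epsilon)}{\log(1/\epsilon)}\le\frac{2D}{\log(1/a)}.$$
Since $D$ does not depend on $a$, letting $a\to0$ completes the proof. ∎

## VI. Conclusion

We have determined how far nonlinear tests can improve on Gallager's bound when sparsity is measured by sensitivity. For concentrated sources, which include all memoryless and mixing Markov sources, the bound disappears: one constant sensitivity suffices up to $O(\log n)$ tests above the optimum. For regular sources, Theorems 1 and 3 match. Each such source needs only $o(\log(1/\epsilon))$, and no smaller order is valid for the whole class.

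The converse also shows why the AEP alone does not carry sparse constructions over to all ergodic sources. A source may contain components of arbitrarily small entropy that bias every insensitive system, because the system cannot learn them.

Two questions remain open. We do not know whether $o(\log(1/\epsilon))$ holds for ergodic sources that are not regular. In addition, our estimator searches a typical set, and we have not shown that an efficient estimator achieves the same performance.

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] T. Wadayama, "Non-adaptive group testing based on sparse pooling graphs," arXiv:1301.7519; *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[3] T. Wadayama, "Comments on 'Nonadaptive group testing based on sparse pooling graphs'," *IEEE Trans. Inf. Theory*, 2018.

[4] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," arXiv:1801.08590.

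[5] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[6] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[7] A. Montanari and E. Mossel, "Smooth compression, Gallager bound and nonlinear sparse-graph codes," *Proc. IEEE ISIT*, pp. 2474–2478, 2008.

[8] A. Mazumdar and S. Pal, "Semisupervised clustering by queries and locally encodable source coding," arXiv:1904.00507.

[9] S. Vatedka, V. Chandar and A. Tchamkerten, "$O(\log\log n)$ worst-case local decoding and update efficiency for data compression," arXiv:2001.08679.

[10] Z. Wen and A. Gohari, "Stable source coding," arXiv:2601.16680.

[11] M. J. Wainwright and E. Martinian, "Low-density graph codes that are optimal for source/channel coding and binning," arXiv:0704.1818.

[12] R. O'Donnell, Y. Wu and Y. Zhou, "Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny)," *ACM Trans. Comput. Theory*, vol. 6, 2014.

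[13] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, 1998.

[14] R. Bouyrie, "An unified approach to the junta theorem for discrete and continuous models," preprint, 2017.

[15] P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[19] D. J. C. MacKay, "Good error-correcting codes based on very sparse matrices," *IEEE Trans. Inf. Theory*, vol. 45, 1999.
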